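# A short proof of recursive feasibility and local stability for distributed MPC with adaptive terminal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darivianakis, Eichler and Lygeros introduced a distributed model predictive control (MPC) scheme that selects its terminal sets and terminal controllers online, subject to linear matrix inequalities (LMIs). Their main result states that the scheme is recursively feasible and asymptotically stable. We give a short proof of recursive feasibility and local exponential stability under their assumptions, which include an offline design of the terminal cost. The proof uses one completed square and the unconstrained linear-quadratic problem, and does not need the stability LMIs. The stronger reading of their result, convergence from every feasible initial state, is false. We give a three-state example with a nonzero closed-loop equilibrium, which also refutes their theorem on the stability LMIs. For bounded state constraints and a detectable stage cost, we recover convergence from every feasible state by reweighting the terminal cost. The constraints are unchanged and the problem remains convex.

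## 1. Introduction

MPC usually obtains its guarantees from a terminal controller, a set that this controller keeps invariant, and a terminal cost that it decreases [2]. In a network of coupled systems, all three should split across the subsystems, so that the online problem can be solved by distributed optimization. Conte et al. [4] construct such ingredients from the structured Lyapunov functions of Jokić and Lazar [3].

Darivianakis, Eichler and Lygeros [1] make the terminal gains and the radii of the local terminal ellipsoids into online decision variables. Their main result, Proposition 2 of [1], asserts recursive feasibility and asymptotic stability. Its proof rests on LMIs for invariance, constraint satisfaction and cost decrease (Theorems 2, 3 and 5 of [1]). These are derived by repeated use of the S-procedure and Schur complements [5], and combined with the theorem of [3]. The extensions [6–8] follow similar derivations. For a gain fixed offline, [9] replaces the LMIs for a single ellipsoid by cone constraints, and [9, 10] express constraint satisfaction by linear inequalities.

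In this paper we shorten the argument and determine how much of its conclusion is true.

- We prove Proposition 2 of [1] as worded, with asymptotic stability in its usual local sense (Theorem 3). Invariance and constraint satisfaction follow from one inequality. Stability follows from the offline design of the terminal cost, so Theorem 5 of [1] and structured Lyapunov functions drop out of the proof. As in [1], the state weight need only be semidefinite.
- The proof in [1] asserts more, namely that the optimal cost drops by the stage cost at every feasible state. **This assertion, convergence from every feasible state, and Theorem 5 of [1] are all false** (Proposition 1). We therefore cannot prove the result in that stronger form.
- The stability LMIs express a *weighted* cost decrease (Theorem 2). Placing the same weights on the terminal cost gives convergence from every feasible state, provided that the state constraints are bounded and the stage cost is detectable (Theorem 4).

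The tools are classical. Lemma 1 is the Schur complement criterion, and its use with multipliers is the easy direction of the S-procedure [5]. Shifting a plan is the standard MPC argument [2]. The reduction to the unconstrained problem near the origin goes back at least to [11]. Our treatment of that problem is a form of the Riccati monotonicity argument [12], finished by the Hautus test [13]. Terminal weights that vary online with an invariant ellipsoid appear in [14, 15]. We know of no earlier source for the counterexample or for this correction of the scheme. All statements about [1] refer to its arXiv version of March 2018; we have not checked the text of the journal version.

Section 2 fixes the setting, Section 3 contains the proofs, and Section 4 gives the counterexample. Section 5 concludes.

**Notation.** For $S\succeq0$ we write $\|v\|_S^2=v^*Sv$, where $v^*$ is the conjugate transpose. Vectors are real unless stated otherwise. A matrix is Schur stable if all its eigenvalues have modulus below one. For scalars we use the convention $0^{-1}=0$.

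## 2. Problem formulation

### 2.1. Coupled linear systems with constraints

The system $x^+=Ax+Bu$ consists of subsystems $i\in\mathcal M=\{1,\dots,M\}$ with states $x_i$ and inputs $u_i$. Subsystem $i$ has a set of neighbors $\mathcal N_i\ni i$, whose stacked state is $x_{\mathcal N_i}=W_ix$ for a selection matrix $W_i$. Its dynamics and constraints are

$$
x_i^+=A_{\mathcal N_i}x_{\mathcal N_i}+B_iu_i,\qquad G_ix_{\mathcal N_i}\le g_i,\qquad H_iu_i\le h_i. \tag{1}
$$

The constraints define polyhedra $\mathcal X$ and $\mathcal U$. The stage cost is

$$
\ell(x,u)=\|x\|_Q^2+\|u\|_R^2=\sum_i\ell_i(x_{\mathcal N_i},u_i),\qquad
\ell_i=\|x_{\mathcal N_i}\|_{Q_{\mathcal N_i}}^2+\|u_i\|_{R_i}^2 .
$$

As in [1], we assume throughout that $(A,B)$ is controllable, that $Q_{\mathcal N_i}\succeq0$ and $R_i\succ0$, and that $\mathcal X$ and $\mathcal U$ are neighborhoods of the origin.

### 2.2. MPC formulation

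Fix a horizon $T\ge1$. A *plan* at $x$ is a sequence $u(0),\dots,u(T-1)$, together with the states $x(0)=x,\dots,x(T)$ that it generates. Its cost is

$$
\sum_{k=0}^{T-1}\ell(x(k),u(k))+V(x(T)),\qquad V(x)=\sum_iV_i(x_i),\quad V_i(x_i)=\|x_i\|_{P_i}^2,
$$

where $P=\operatorname{diag}(P_1,\dots,P_M)\succ0$. The controller applies the first input of an optimal feasible plan. A problem is *recursively feasible* if, for every feasible plan, it is again feasible at $x(1)$.

In [1], the matrix $P$ is computed offline from the usual Lyapunov inequality; see Section 2.2, the end of Section 3.3, and Section 4.1 there. We record this as follows.

**Assumption 1.** There is a gain $K_0$ such that, with $A_0=A+BK_0$,

$$
N:=P-A_0^\top PA_0-Q-K_0^\top RK_0\succeq0. \tag{2}
$$

## 3. Adaptive distributed MPC

### 3.1. Invariant terminal sets

Fix matrices $Z_i\succ0$. The online variables include radii $a_i\ge0$ and matrices $Y_i$, and the terminal set is

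$$
\mathcal E(a)=\{x:\ \|x_i\|_{Z_i}\le a_i\text{ for all }i\}.
$$

For $x\in\mathcal E(a)$ put $s_j=a_j^{-1}x_j$, so that $x_j=a_js_j$ and $\|s_j\|_{Z_j}\le1$. Let $D_i=\operatorname{diag}(a_jI)_{j\in\mathcal N_i}$ and $C_i=A_{\mathcal N_i}D_i+B_iY_i$. The terminal controller $\kappa$ and the successor state $f(x)=Ax+B\kappa(x)$ are given by

$$
x_{\mathcal N_i}=D_is_{\mathcal N_i},\qquad \kappa_i(x)=Y_is_{\mathcal N_i},\qquad f_i(x)=C_is_{\mathcal N_i}. \tag{3}
$$

In the notation of [1], $a_i=\alpha_i^{1/2}$ and $Y_i=K_{\mathcal N_i}D_i$. Each local LMI of [1] has the form

$$
\begin{bmatrix}cS^{-1}&F\\F^\top&\Lambda\end{bmatrix}\succeq0,\qquad\text{where } c\ge0,\ S\succ0,\ \Lambda=\Lambda^\top. \tag{4}
$$

**Lemma 1.** *The LMI (4) holds if and only if $c^{-1}\|Fs\|_S^2\le s^\top\Lambda s$ for all $s$ and, when $c=0$, also $F=0$.*

*Proof.* For $c>0$, the quadratic form of (4) at $(y,s)$ equals

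$$
c\,\|y+c^{-1}SFs\|_{S^{-1}}^2+s^\top\Lambda s-c^{-1}\|Fs\|_S^2 .
$$

For $c=0$ it equals $2y^\top Fs+s^\top\Lambda s$. In both cases, take the infimum over $y$. ∎

Let $Z_{ij}$ be the symmetric matrix of the form $s_{\mathcal N_i}\mapsto\|s_j\|_{Z_j}^2$. The invariance LMIs [1, (6)–(8)] require (4) with

$$
\Lambda=\sum_{j\in\mathcal N_i}\lambda_jZ_{ij},\qquad\lambda_j\ge0,\qquad\sum_{j\in\mathcal N_i}\lambda_j\le c, \tag{5}
$$

for every $i$ and each of the triples

$$
(c,S,F)=(a_i,\,Z_i,\,C_i),\qquad(g_i^r,\,1,\,G_i^rD_i),\qquad(h_i^r,\,1,\,H_i^rY_i). \tag{6}
$$

Here $r$ runs over the constraint rows, and each triple has its own multipliers. The next result covers Theorems 2 and 3 of [1].

**Theorem 1.** *For $x\in\mathcal E(a)$, the LMIs for the three triples in (6) imply, respectively,*

$$
\|f_i(x)\|_{Z_i}\le a_i,\qquad |G_i^rx_{\mathcal N_i}|\le g_i^r,\qquad |H_i^r\kappa_i(x)|\le h_i^r .
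$$

*If all of them hold, then $f(x)\in\mathcal E(a)$, $x\in\mathcal X$ and $\kappa(x)\in\mathcal U$.*

*Proof.* Lemma 1 and (5) give $\|Fs_{\mathcal N_i}\|_S^2\le c\sum_j\lambda_j\|s_j\|_{Z_j}^2\le c^2$. Substitute (3). ∎

### 3.2. Stability of the terminal closed loop

Let $P_{ii}$ be the symmetric matrix of the form $s_{\mathcal N_i}\mapsto\|s_i\|_{P_i}^2$. After a permutation of its blocks, the stability LMI [1, (10)] is (4) with

$$
c=a_i,\quad S=\operatorname{diag}(P_i,I,I),\quad
F=\begin{bmatrix}C_i\\Q_{\mathcal N_i}^{1/2}D_i\\R_i^{1/2}Y_i\end{bmatrix},\quad
\Lambda=a_iP_{ii}+\Theta_i. \tag{7}
$$

The symmetric variables $\Theta_i$, called $H_{\mathcal N_i}$ in [1], are coupled by [1, (11)]:

$$
\sum_iW_i^\top\Theta_iW_i\preceq0. \tag{8}
$$

The next theorem identifies what these LMIs express. It is not needed for Theorem 3. Define

$$
\Delta_i(x)=V_i(f_i(x))+\ell_i(x_{\mathcal N_i},\kappa_i(x))-V_i(x_i).
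$$

**Theorem 2.** *If the LMIs (7) and (8) hold, then every $x\in\mathcal E(a)$ satisfies*

$$
\sum_ia_i^{-1}\Delta_i(x)\le0, \tag{9}
$$

*and $\ell_i(x_{\mathcal N_i},\kappa_i(x))=0$ whenever $a_i=0$. Conversely, if all radii are positive and (9) holds on $\mathcal E(a)$, then (7) and (8) hold for suitable $\Theta_i$.*

*Proof.* For the data (7) we have $\|Fs_{\mathcal N_i}\|_S^2=V_i(f_i(x))+\ell_i$ and $a_i\|s_i\|_{P_i}^2=a_i^{-1}V_i(x_i)$. The inequality of Lemma 1 therefore reads

$$
a_i^{-1}\Delta_i(x)\le s_{\mathcal N_i}^\top\Theta_is_{\mathcal N_i}.
$$

Summing over $i$ and using (8) gives (9). If $a_i=0$, then $F=0$, and so $\ell_i=0$.

For the converse, let $\Theta_i$ be the matrix of $a_i^{-1}\Delta_i$ as a quadratic form in $s_{\mathcal N_i}$. Lemma 1 gives (7). By homogeneity, (9) extends from $\mathcal E(a)$ to all $x$, which is (8). ∎

Theorem 5 of [1] claims that (7) and (8) yield functions $\gamma_i$ with $\Delta_i\le\gamma_i$ and $\sum_i\gamma_i\le0$. That amounts to the unweighted inequality $\sum_i\Delta_i\le0$, which agrees with (9) when the radii are equal and positive. The last chain of equivalences in its proof multiplies the $i$-th summand by $\alpha_i^{-1/2}$. Since this factor depends on $i$, the sign of the sum can change. The same implication is used in [8, Proposition 3.4].

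### 3.3. Stability and recursive feasibility

A *certificate* is a choice of radii $a_i$, matrices $Y_i,\Theta_i$ and multipliers that satisfies all the LMIs (5)–(8). These conditions do not involve the state. The online problem of [1] is

$$
\begin{aligned}
\min\quad&\sum_{k=0}^{T-1}\ell(x(k),u(k))+V(x(T))\\
\text{s.t.}\quad&(x(k),u(k))\in\mathcal X\times\mathcal U\quad(0\le k<T),\qquad x(T)\in\mathcal E(a),
\end{aligned}\tag{DA}
$$

where the minimum is over plans at $x$ and certificates.

We have corrected two evident misprints. The final list of constraints in [1] omits the invariance LMI [1, (6)], on which its proof relies. Also, the LMI [1, (12)] needs $Z_i^{-1}$ in place of $Z_i$ to express $x(T)\in\mathcal E(a)$.

**Assumption 2.** Some certificate has all its radii $a_i^\circ$ positive.

The radii in [1] are always positive, so Assumption 2 is contained in the hypothesis of initial feasibility made there. We admit zero radii only to make the feasible set closed. Theorem 3 and Proposition 1 hold with the same proofs if zero radii are excluded.

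**Theorem 3** (Proposition 2 of [1], with stability understood locally). *Problem (DA) is recursively feasible. Under Assumptions 1 and 2, the origin of the closed loop is locally exponentially stable, and hence asymptotically stable.*

*Proof. Feasibility.* Given a feasible plan, keep its certificate, delete $u(0)$ and append $\kappa(x(T))$. By Theorem 1, the resulting plan is feasible at $x(1)$.

*Stability.* Minimize the cost over all plans at $x$, ignoring the constraints. Since $R\succ0$, there is a unique minimizer $u(k)=L_kx$, and the minimum $J(x)$ is a nonnegative quadratic form. For small $x$ this plan is feasible for (DA), because $\mathcal X$, $\mathcal U$ and $\mathcal E(a^\circ)$ are neighborhoods of the origin. Thus the controller is $u=L_0x$ near the origin, and it suffices to show that $A+BL_0$ is Schur stable.

Delete $u(0)$ from the minimizer and append $K_0x(T)$. By the definition of $N$, the right side of

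$$
J\big((A+BL_0)x\big)\le J(x)-\ell(x,u(0))-\|x(T)\|_N^2 \tag{10}
$$

is the cost of this shifted plan, which proves (10). For $Q\succ0$ this is a strict Lyapunov inequality, and we are done.

For general $Q\succeq0$, suppose that $(A+BL_0)x=\mu x$ with $x\ne0$ complex and $|\mu|\ge1$. The statements about the unconstrained problem extend to complex plans, since the costs of the real and imaginary parts add. We have $J(\mu x)\ge J(x)$, so (10) is an equality and both subtracted terms vanish:

$$
u(0)=0,\qquad Qx=0,\qquad Nx(T)=0.
$$

Equality also means that the shifted plan is the unique minimizer at $\mu x$, so

$$
\big(u(1),\dots,u(T-1),K_0x(T)\big)=\mu\,\big(u(0),\dots,u(T-1)\big).
$$

Hence all $u(k)$ vanish, $Ax=\mu x$, the state $x(T)$ is a nonzero multiple of $x$, and $K_0x=0$. Stationarity in the last input, $Ru(T-1)+B^\top Px(T)=0$, gives $B^\top Px=0$. The equation $Nx=0$ now reduces to $Px=\mu A^\top Px$. So $Px\neq0$ is an eigenvector of $A^\top$ annihilated by $B^\top$, which contradicts controllability. ∎

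Section 4 shows that the region of attraction of (DA) can be smaller than its set of feasible states. Inequality (9) indicates how to close this gap. Suppose that $\mathcal X$ is bounded, and fix a number $\bar a$ that bounds all radii of all certificates. Since $\mathcal E(a)\subseteq\mathcal X$, one can take $\bar a=\max_i\max_{x\in\mathcal X}\|x_i\|_{Z_i}$. Let (DA′) be Problem (DA) with the terminal cost $V$ replaced by

$$
V_a(x)=\bar a\sum_ia_i^{-1}V_i(x_i). \tag{11}
$$

Write $J'$ for its optimal value, and $x[t],u[t]$ for its closed-loop states and inputs.

**Theorem 4.** *Let $\mathcal X$ be bounded and let Assumption 2 hold. Problem (DA′) is convex, has the same feasible points as (DA), is recursively feasible, and attains its minimum whenever it is feasible. From every feasible initial state,*

$$
\sum_{t=0}^\infty\ell(x[t],u[t])\le J'(x[0]). \tag{12}
$$

*If $(A,Q^{1/2})$ is detectable, for instance if $Q\succ0$, then the origin is asymptotically stable and attracts every feasible initial state.*

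*Proof. The optimization problem.* The constraints are those of (DA), so recursive feasibility is inherited. By Lemma 1, on the feasible set,

$$
a_i^{-1}V_i(x_i(T))\le\theta_i\iff\begin{bmatrix}a_iP_i^{-1}&x_i(T)\\x_i(T)^\top&\theta_i\end{bmatrix}\succeq0 .
$$

The objective is therefore convex and lower semicontinuous.

The radii and multipliers are bounded. The matrices $\Theta_i$ are bounded because $\Theta_i\succeq-a_iP_{ii}$ and (8) holds. The diagonal blocks of the LMI (7) are then bounded, and hence so is $Y_i$. As $R\succ0$, the inputs are bounded on sublevel sets of the objective. These sets are thus compact, and the minimum is attained.

*Decrease.* For any certificate and any $x\in\mathcal E(a)$, Theorem 2 and $a_i\le\bar a$ give

$$
V_a(x)-V_a(f(x))\ge\bar a\sum_ia_i^{-1}\ell_i(x_{\mathcal N_i},\kappa_i(x))\ge\ell(x,\kappa(x)).
$$

Shifting an optimal plan, with its certificate kept and $\kappa(x(T))$ appended, therefore yields $J'(x[t+1])\le J'(x[t])-\ell(x[t],u[t])$. Summation gives (12).

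*Convergence.* By detectability, choose $L$ such that $A-LQ^{1/2}$ is Schur stable, and write

$$
x[t+1]=(A-LQ^{1/2})\,x[t]+\big(LQ^{1/2}x[t]+Bu[t]\big).
$$

The squared norm of the last bracket is at most a constant times $\ell(x[t],u[t])$. The powers of $A-LQ^{1/2}$ have summable norms, so Young's convolution inequality and (12) give

$$
\sum_t\|x[t]\|^2\le\beta\big(\|x[0]\|^2+J'(x[0])\big)
$$

for a constant $\beta$. Hence $x[t]\to0$. For small $x[0]$, the zero input is feasible with the certificate of Assumption 2, so $J'(x[0])=O(\|x[0]\|^2)$. The same bound then gives Lyapunov stability. ∎

Theorem 4 does not use Assumption 1. Each summand of (11) involves a single subsystem, so the distributed structure of (DA) is preserved.

## 4. Numerical example

All computations in this section are exact. Subsystem 1 has state $(\xi_1,\xi_2)$ and input $v$. Subsystem 2 has state $\xi_3$ and input $w$. The neighbor sets are $\mathcal N_1=\{1\}$ and $\mathcal N_2=\{1,2\}$, and the data are

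$$
\begin{gathered}
\xi_1^+=v,\qquad\xi_2^+=\tfrac12\xi_1,\qquad\xi_3^+=\xi_1-4\xi_2+w,\\
|\xi_1|,|\xi_2|,|\xi_3|\le640,\qquad|v|\le20,\qquad|w|\le11,\\
\ell_1=\tfrac1{32}(\xi_1^2+\xi_2^2+v^2),\qquad\ell_2=\tfrac1{32}(\xi_3^2+w^2),\qquad P_i=Z_i=I,\qquad T=2.
\end{gathered}\tag{13}
$$

The system is controllable, the constraint sets are bounded, and $Q\succ0$.

**Proposition 1.** *The data (13) satisfy Assumptions 1 and 2. Moreover:*

1. *For some certificate with positive radii, $\sum_i\Delta_i>0$ at a point of $\mathcal E(a)$. Hence Theorem 5 of [1] is false.*
2. *Problem (DA) is feasible at $\bar x=(16,8,-8)$, and the closed loop started at $\bar x$ stays there forever.*

*Proof. The assumptions.* Since $(\xi_1-4\xi_2)^2\le17(\xi_1^2+\xi_2^2)$, we have

$$
q(x):=\tfrac14\xi_1^2+\tfrac1{32}(\xi_1-4\xi_2)^2-\tfrac{31}{32}(\xi_1^2+\xi_2^2)\le0 .
$$

For the distributed gain $K_0$ given by $v=0$ and $w=4\xi_2-\xi_1$, one finds $x^\top Nx=\tfrac{31}{32}\xi_3^2-q(x)\ge0$. This is Assumption 1.

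Take $a=(20,640)$ and $Y_i=0$. Each matrix $F$ in (6) acts on at most one block $s_j$ and has norm at most $c$. Indeed, $\|C_1\|=10$ and $\|C_2\|=20\sqrt{17}$, the state rows have norm $a_j\le640$, and the input rows vanish. Set $\lambda_j=c$ on that block and the other multipliers to zero. By Lemma 1, the invariance LMIs hold. Next,

$$
\Delta_1=\tfrac14\xi_1^2-\tfrac{31}{32}(\xi_1^2+\xi_2^2),\qquad\Delta_2=(\xi_1-4\xi_2)^2-\tfrac{31}{32}\xi_3^2,
$$

so that

$$
20\sum_ia_i^{-1}\Delta_i=\Delta_1+\tfrac1{32}\Delta_2=q(x)-\tfrac{31}{1024}\xi_3^2\le0 .
$$

The converse part of Theorem 2 completes the certificate, and Assumption 2 holds.

*Claim 1.* At $x=(0,1,0)\in\mathcal E(a)$ we have $\Delta_1+\Delta_2=16-\tfrac{31}{32}>0$.

*Claim 2.* A plan at $\bar x$ with inputs $(v_0,w_0)$ and $(v_1,w_1)$ has the states

$$
x(1)=(v_0,\ 8,\ w_0-16),\qquad x(2)=(v_1,\ \tfrac12v_0,\ v_0+w_1-32).
$$

Up to a constant, its cost is the strictly convex function

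$$
\tfrac5{16}v_0^2+\tfrac1{32}\big(w_0^2+(w_0-16)^2\big)+\tfrac{33}{32}v_1^2+\tfrac1{32}w_1^2+(v_0+w_1-32)^2 .
$$

At $(v_0,w_0,v_1,w_1)=(16,8,0,11)$ the gradient is $(0,0,0,\tfrac{11}{16}-10)$, and $w_1$ is at its upper bound. This point is therefore the unique minimizer under the input constraints alone. It gives $x(1)=\bar x\in\mathcal X$ and $x(2)=(0,8,-5)\in\mathcal E(a)$, so it is feasible for (DA). It is thus the unique optimal input sequence of (DA), and its first input returns the state to $\bar x$. ∎

Neither misprint noted in Section 3.3 affects the example, since $Z_i=I$ and the plan is optimal even without a terminal constraint. By Theorem 4, the controller (DA′) does steer $\bar x$ to the origin.

A variant shows that Assumption 1 cannot be removed from Theorem 3. Delete $w$ from the dynamics in (13). The system remains controllable and the certificate remains valid. Near the origin the constraints are inactive, and the first input $v$ minimizes $\tfrac5{16}v^2+(v-2\xi_1)^2$. Hence $\xi_1^+=\tfrac{32}{21}\xi_1$, and the origin is unstable.

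## 5. Conclusion

Recursive feasibility of the scheme in [1] follows from one completed square, and its local exponential stability follows from the offline design of the terminal cost. Its online stability LMIs guarantee a decrease weighted by the inverse radii, which does not ensure convergence from every feasible state. For bounded state constraints and a detectable stage cost, the terminal cost (11) provides that guarantee on the same feasible set. Beyond the bound (12), we have not studied how the larger terminal weight affects closed-loop performance.

## References

[1] G. Darivianakis, A. Eichler and J. Lygeros. Distributed model predictive control for linear systems with adaptive terminal sets. arXiv:1803.07651, March 2018. Journal version: *IEEE Trans. Automat. Control* 65(3):1044–1056, 2020.

[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica* 36(6):789–814, 2000.

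[3] A. Jokić and M. Lazar. On decentralized stabilization of discrete-time nonlinear systems. *American Control Conference*, 2009.

[4] C. Conte, C. N. Jones, M. Morari and M. N. Zeilinger. Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. *Automatica* 69:117–125, 2016.

[5] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[6] A. Aboudonia, A. Eichler and J. Lygeros. Distributed model predictive control with asymmetric adaptive terminal sets for the regulation of large-scale systems. arXiv:2005.04077, 2020.

[7] Y. Wang and C. Manzie. Robust distributed model predictive control of linear systems: analysis and synthesis. arXiv:2005.04006, 2020.

[8] A. Aboudonia, A. Eichler, F. Cordiano, G. Banjac and J. Lygeros. Distributed model predictive control with reconfigurable terminal ingredients for reference tracking. arXiv:2007.00427, 2020.

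[9] G. Banjac, J. Zhen, D. den Hertog and J. Lygeros. Improving tractability of real-time control schemes via simplified S-lemma. arXiv:2012.04688, 2020.

[10] A. Aboudonia, G. Banjac, A. Eichler and J. Lygeros. Online computation of terminal ingredients in distributed model predictive control for reference tracking. arXiv:2207.09216, 2022.

[11] M. Sznaier and M. J. Damborg. Suboptimal control of linear systems with state and control inequality constraints. *IEEE Conference on Decision and Control*, 1987.

[12] R. R. Bitmead, M. Gevers, I. R. Petersen and R. J. Kaye. Monotonicity and stabilizability properties of solutions of the Riccati difference equation: propositions, lemmas, theorems, fallacious conjectures and counterexamples. *Systems & Control Letters* 5, 1985.

[13] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae* 31, 1969.

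[14] M. V. Kothare, V. Balakrishnan and M. Morari. Robust constrained model predictive control using linear matrix inequalities. *Automatica* 32(10), 1996.

[15] H. H. J. Bloemen, T. J. J. van den Boom and H. B. Verbruggen. Optimizing the end-point state-weighting matrix in model-based predictive control. *Automatica* 38(6), 2002.
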